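# A one-third threshold for the number of high-fidelity runs in multi-fidelity estimation with sampled inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-fidelity algorithm of Dixon, Gorodetsky, Jakeman, Narayan and Xu (2025) learns the relation between a high-fidelity model and $n$ low-fidelity models from at least $n+2$ high-fidelity runs. We determine how far this number can be reduced when the $q$ high-fidelity runs may be placed at any $q$ of $N$ randomly sampled inputs, on the basis of model outputs only. The benchmark is the best linear unbiased estimator that knows the full covariance and uses the same numbers of runs. For jointly Gaussian outputs with known low-fidelity covariance, we give an exact formula for the minimax ratio of mean-squared error to this benchmark, over all adaptive procedures. As $N\to\infty$ with $n$ and $q$ fixed, the ratio tends to one if $3q\ge n+2$, stays away from both one and infinity if $3q=n+1$, and diverges if $3q\le n$. For $q\le 3n/5$ and $N\ge 2q$ we determine its excess over one up to absolute constants. Under a linear regression model and density conditions, attainability for $3q\ge n+2$ and divergence for $3q\le n$ extend to non-Gaussian outputs. Our estimator fits no regression coefficients. It uses a combinatorial search over low-fidelity outputs, whose cost is not counted.

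## 1 Introduction

Estimating the expectation of an expensive simulation is a basic task in uncertainty quantification. Multi-fidelity Monte Carlo [15], approximate control variates [6] and multilevel best linear unbiased estimators (MLBLUEs) [17] reduce its cost by combining a few high-fidelity runs with many runs of cheaper models. Their optimal coefficients depend on the covariance between the models. This covariance is usually estimated in a pilot study, which itself consumes high-fidelity runs.

Xu et al. [20] charged the pilot study to the budget and treated its size as an exploration-exploitation trade-off. Dixon et al. [5] combined this idea with MLBLUEs in their AETC-OPT algorithm. With $n$ low-fidelity models, AETC-OPT starts from $n+2$ joint samples and ends with a linear regression Monte Carlo (LRMC) estimator. Its analysis rests on the loss

$$
\frac{\sigma^2}{q}+\frac{\gamma}{B}. \tag{1.1}
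$$

Here $q$ is the number of high-fidelity runs, $\sigma^2$ is the residual variance of the regression, and $\gamma/B$ is the error due to estimating the low-fidelity means with budget $B$. This is the variance of an idealized estimator that knows the regression coefficients. LRMC attains it as $q$ and $B$ both tend to infinity.

This paper asks how small $q$ can be if such an oracle loss is still to be attained, uniformly over the unknown high-fidelity model. In [5], exploration is argued to leave little room for improvement, because changing *which models* accompany the high-fidelity runs gains little when those runs dominate the cost. We instead change *at which inputs* they are made. We evaluate the low-fidelity models on a pool of $N$ random inputs and select $q$ of them, together with weights, so that the weighted low-fidelity average is close to the low-fidelity mean. The estimate is the same weighted average of the high-fidelity outputs. Our results are as follows.

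1. For Gaussian ensembles with known low-fidelity covariance, weighted averages of this kind achieve the minimax ratio to the oracle among all adaptive and nonlinear procedures (Theorem 4.1).
2. In the same setting, for $q\le 3n/5$ and $N\ge2q$, the minimax excess is an explicit power of $N/q$, up to absolute constants. The exponent changes sign at $3q=n+1$ (Theorem 4.3).
3. For non-Gaussian ensembles satisfying the linear model of [5] and density conditions, the oracle loss of a given allocation is asymptotically attained at every fixed $q\ge(n+2)/3$. No procedure stays within a constant factor of the oracle when $q\le n/3$ (Theorems 4.5 and 4.6).
4. If the low-fidelity outputs are Gaussian with known covariance and $q\ge\max\{2,(n+2)/3\}$, dropping the linear model asymptotically costs at most one high-fidelity run (Theorem 4.7).

| High-fidelity inputs | Smallest $q$ with bounded ratio | Limit of the minimax ratio |
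|---|---|---|
| Independent of the outputs, as in LRMC | $n+3$ | $(q-2)/(q-n-2)$ for $q\ge n+3$ |
| Selected from the pool (this work) | $\lceil (n+1)/3\rceil$ | $1$ for $q\ge (n+2)/3$ |

*Table 1. Gaussian ensembles, with $n$ and $q$ fixed and $N\to\infty$. The limit in the first row is the classical control variate loss factor [12].*

Several ingredients have a long history. Matching sample means of covariates to population means is the principle behind calibration [3], balanced sampling [4] and rerandomization [13]. Kallus [10] derived such designs from a minimax principle and showed that, in a fixed parametric model, their excess variance decays exponentially in the number of subjects. The best balance of random numbers or vectors by signs was analyzed by moment methods in [11, 19]. Our second moment argument follows that tradition and uses the likelihood ratio of the spiked Wishart model [16]. Cubature rules extracted from random candidates [1, 8] can integrate $n$ functions and the constants exactly, but a generic pool requires $n+1$ nodes for this.

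Within multi-fidelity computation, low-fidelity outputs are used to place high-fidelity runs for surrogate construction in [14]. Recent work on small pilot studies adjusts sample correlations [18] or selects pilot locations in a design space [2]. To our knowledge, the one-third threshold and the accompanying minimax rates are new.

Section 2 defines the benchmark and the class of procedures. Section 3 introduces the estimator, Section 4 analyzes it, and Section 5 draws consequences for the budget. All proofs are in the appendices.

## 2 Background

### 2.1 MLBLUEs and LRMC

Let $Y$ be the high-fidelity output, with mean $\mu_0$. Let $X\in\mathbb R^n$ collect the low-fidelity outputs, with mean $\mu$ and covariance $\Sigma\succ0$. In the notation of [5], $Y=Q_0$ and $X=Q_S$ for a fixed set $S$ of $n$ models. All outputs are square integrable. Write

$$
Y=a+b^\top X+\varepsilon,\qquad \sigma^2=\mathbb E\varepsilon^2>0,
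$$

where $(a,b)$ are the population least-squares coefficients. The *linear model* of [5, 20] is the assumption

$$
\mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=\sigma^2. \tag{2.1}
$$

Suppose that $X$ is evaluated at $N$ independent inputs and $Y$ at the first $q$ of them. Since $Y-b^\top X$ is uncorrelated with $X$, the MLBLUE of $\mu_0$ is $q^{-1}\sum_{i\le q}(Y_i-b^\top X_i)+b^\top\bar X$, where $\bar X=N^{-1}\sum_{i\le N}X_i$. Its variance is

$$
\mathcal L=\frac{\sigma^2}{q}+\frac{b^\top\Sigma b}{N}. \tag{2.2}
$$

More generally, $\bar X$ may be replaced by an independent unbiased estimator $\widehat\mu$ with covariance $\Gamma/B$. This gives (1.1) with $\gamma=b^\top\Gamma b$. Both estimators need the oracle value of $b$, which LRMC replaces by a least-squares fit.

### 2.2 Procedures and the minimax ratio

**Definition 2.1.** A *$(q,N)$-procedure* observes the low-fidelity outputs $X_1,\dots,X_N$ at $N$ independent inputs, called the *pool*. It then observes $Y_i$ for at most $q$ indices, each chosen using everything seen so far and independent randomness. It returns an arbitrary estimate of $\mu_0$.

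This covers every algorithm that touches at most $N$ random inputs, makes at most $q$ high-fidelity runs and bases its decisions on model outputs. It does not cover methods that exploit structure in the input space, such as solving for an input with a prescribed output.

With MSE denoting mean-squared error, define

$$
R(n,q,N)=\inf_{(q,N)\text{-procedures}}\ \sup_{\mu,a,b,\sigma}\ \frac{\mathrm{MSE}}{\mathcal L}.
$$

The supremum is over jointly Gaussian $(X,Y)$ with a fixed $\Sigma$ known to the procedure. By whitening, $R$ does not depend on $\Sigma$. The supremum includes highly correlated ensembles, for which the two terms of (2.2) are comparable even though $N\gg q$.

## 3 Balanced Exploration

### 3.1 An MSE identity

Let $\mathbf X=(X_1,\dots,X_N)\in\mathbb R^{n\times N}$, and let $|\cdot|$ denote the Euclidean norm. Let $\mathcal W$ be the set of $w\in\mathbb R^N$ that have at most $q$ nonzero entries and satisfy $\sum_iw_i=1$. For $w\in\mathcal W$, put

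$$
U(w)=q|w|^2-1\ge0,\qquad V(w)=\frac Nn\,\bigl|\Sigma^{-1/2}(\mathbf Xw-\bar X)\bigr|^2 .
$$

Thus $U$ measures how unequal the weights are, and $V$ measures imbalance. A rule for choosing $w$ is *invariant* if it depends only on the Gram matrix of the vectors $\Sigma^{-1/2}(X_i-\bar X)$ and on independent randomness.

**Lemma 3.1.** *Assume (2.1), and let $w\in\mathcal W$ depend only on $\mathbf X$ and on independent data. The estimator $\sum_iw_iY_i$ satisfies*

$$
\mathrm{MSE}=\frac{\sigma^2}{q}(1+\mathbb EU)+\mathbb E\bigl[(b^\top(\mathbf Xw-\mu))^2\bigr]. \tag{3.1}
$$

*If $X$ is Gaussian and the rule is invariant with $\mathbb EV<\infty$, then*

$$
\mathrm{MSE}=\frac{\sigma^2}{q}(1+\mathbb EU)+\frac{b^\top\Sigma b}{N}(1+\mathbb EV). \tag{3.2}
$$

So $\mathbb EU$ and $\mathbb EV$ are the relative excesses in the two terms of the oracle loss. Neither depends on the high-fidelity model.

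### 3.2 Algorithm

**Algorithm 3.2 (BAL).** The inputs are $q$, $N$, a target $m\in\mathbb R^n$ and a matrix $M\succ0$. The defaults are $m=\bar X$ and $M=(N/n)\Sigma^{-1}$.

1. Evaluate the low-fidelity models at $N$ independent inputs.
2. Find $w\in\mathcal W$ minimizing $U(w)+(\mathbf Xw-m)^\top M(\mathbf Xw-m)$.
3. Run the high-fidelity model on the support of $w$ and return $\sum_iw_iY_i$.

Step 2 can be carried out by solving a ridge regression for each of the $\binom Nq$ supports. It needs no model evaluations, but its running time may be exponential in $q$. With the defaults, its optimal value is

$$
\mathcal D=\min_{w\in\mathcal W}\{U(w)+V(w)\}.
$$

A heuristic count indicates where the threshold lies. For $q\le n$, the affine hull of $q$ points has codimension $k=n+1-q$, so it passes within $\epsilon$ of the target with probability about $\epsilon^k$. There are about $N^q$ such hulls, and the target is only known to accuracy $\epsilon=N^{-1/2}$. Adequate hulls should therefore be plentiful when $2q>k$, that is, when $3q>n+1$. The surplus can then be used to make the weights nearly equal.

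## 4 Theoretical Analysis

We first reduce the Gaussian minimax problem to the optimization in BAL and estimate its value. We then remove Gaussianity and, separately, the linear model.

### 4.1 Minimax optimality

**Theorem 4.1.** *For all $n\ge1$ and $1\le q\le N$,*

$$
R(n,q,N)=1+\sup_{0<\lambda<1}\phi(\lambda),\qquad \phi(\lambda)=\mathbb E\min_{w\in\mathcal W}\{\lambda U(w)+(1-\lambda)V(w)\}.
$$

*In particular, $\frac12\mathbb E\mathcal D\le R-1\le\mathbb E\mathcal D$. With its defaults, BAL has $\mathrm{MSE}\le(1+\mathbb E\mathcal D)\mathcal L$ for every Gaussian ensemble.*

Thus nonlinear estimation and adaptation to high-fidelity values bring no minimax gain. The worst-case excess of BAL is always within a factor of two of the best possible.

**Remark 4.2.** If the high-fidelity runs must be made at the first $q$ inputs, the same formula holds with $\mathcal W$ restricted to that support. As $N\to\infty$, this restricted minimax ratio tends to $(q-2)/(q-n-2)$ if $q\ge n+3$ and to infinity otherwise; see Appendix B.1.

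### 4.2 Rates with absolute constants

For $q\le n$, put $\kappa=N/q$ and

$$
\delta=\begin{cases}\kappa^{(n+1-3q)/(n+1-q)}, & 3q\le n+1,\\[2pt] \kappa^{(n+1-3q)/n}, & 3q>n+1.\end{cases}
$$

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, whenever $1\le q\le 3n/5$ and $N\ge2q$,*

$$
c\,\delta\le R(n,q,N)-1\le C\,\delta .
$$

The pool therefore need not be exponentially large in the dimension. If $q/n$ tends to a constant in $(1/3,3/5)$, any prescribed small excess is achieved with $N=O(n)$. For $n\ge4$ and $3n/5<q\le n$, the proof gives $c\delta\le R-1\le C(\delta+\kappa^{-4/5})$.

### 4.3 Non-Gaussian ensembles

We now fix $n$ and $q$ and allow a general exploitation estimator with budget $B\to\infty$.

**Assumption 4.4.** The estimator $\widehat\mu$ is computed from samples independent of the pool. It satisfies $B\,\mathbb E[(\widehat\mu-\mu)(\widehat\mu-\mu)^\top]\to\Gamma\succ0$, and the variables $B|\widehat\mu-\mu|^2$ are uniformly integrable.

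This holds for a sample mean, and for an MLBLUE with fixed allocation fractions that cover all $n$ models. In both cases $\sqrt B(\widehat\mu-\mu)$ converges in law together with its second moments.

Put $k=\max\{n+1-q,1\}$. If $3q\ge n+2$, then $k<2q$, and we may take a pool of size

$$
N=\lceil B^\alpha\rceil,\qquad k/(2q)<\alpha<1. \tag{4.1}
$$

Its cost is a vanishing fraction of $B$.

**Theorem 4.5.** *Let $3q\ge n+2$, and suppose that Assumption 4.4 holds. Suppose that the law of $X$ dominates a positive multiple of Lebesgue measure on some ball centered at $\mu$. Run BAL with (4.1), $m=\widehat\mu$ and $M=BI_n$. Then*

$$
\mathrm{MSE}=(1+o(1))\Bigl(\frac{\sigma^2}{q}+\frac{b^\top\Gamma b}{B}\Bigr)\qquad(B\to\infty),
$$

*uniformly over all high-fidelity models satisfying (2.1).*

This is the loss (1.1) of the given allocation, attained at fixed $q$. If $\widehat\mu$ is a sample mean, the procedure uses no covariance information at all.

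**Theorem 4.6.** *Let $1\le q\le n/3$, and suppose that $X$ has a density bounded by $K(1+|x|)^{-n-1}$ for some $K$. Let $\varepsilon\sim\mathcal N(0,1)$ be independent of $X$. Every $(q,N)$-procedure, even one that knows the laws of $X$ and $\varepsilon$, satisfies*

$$
\sup_{a,b}\frac{\mathrm{MSE}}{\mathcal L}\ge c\,N^{(n+1-3q)/(n+1-q)},
$$

*where $c>0$ depends only on $q$ and the law of $X$.*

### 4.4 Robustness

Selected inputs are not independent draws, so the selection could bias the estimate when (2.1) fails. For Gaussian low-fidelity outputs we control this by randomizing the selection, so that it imitates an antithetic sample [7].

**Theorem 4.7.** *Let $q\ge2$ and $3q\ge n+2$. Let $X$ be Gaussian with known $\Sigma$, and let $\widehat\mu$ be an unbiased Gaussian estimator satisfying Assumption 4.4. With a pool of size (4.1), there is a randomized choice of nonnegative weights $w\in\mathcal W$ for which $\sum_iw_iY_i$ satisfies*

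$$
\mathrm{MSE}\le(1+o(1))\Bigl(\frac{\sigma^2}{q-1}+\frac{b^\top\Gamma b}{B}\Bigr)\qquad(B\to\infty),
$$

*uniformly over all square-integrable high-fidelity outputs $Y$.*

## 5 Consequences

The results of Section 4 give a complete trichotomy for Gaussian ensembles.

**Corollary 5.1.** *Fix $n,q\ge1$ and let $N\to\infty$. If $3q\ge n+2$, then $R\to1$. If $3q=n+1$, then eventually $1+c\le R\le1+C$. If $3q\le n$, then $R\to\infty$.*

They also locate the smallest total budget at which the optimally allocated oracle can be matched up to a constant factor.

**Corollary 5.2.** *Consider Gaussian ensembles with known $\Sigma$. Let the high-fidelity model cost $1$ and the low-fidelity models cost $\epsilon c_1,\dots,\epsilon c_n$, with $c_i>0$ fixed. Fix a hard total budget $B_0$, and consider algorithms that sample inputs at random and see only outputs. Compare their MSE with the variance of the oracle MLBLUE under its optimal real-valued allocation of $B_0$. As $\epsilon\to0$, the minimax ratio stays bounded if $B_0>\lceil(n+1)/3\rceil$ and diverges if $B_0<\lceil(n+1)/3\rceil$.*

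For scale, the elasticity and ice-sheet ensembles of [5] have $n=4$ and $n=12$. The initial sample size $n+2$ of AETC-OPT is then $6$ and $14$, whereas $3q\ge n+2$ already holds at $q=2$ and $q=5$. We have not checked our distributional assumptions on those ensembles.

## 6 Conclusion

Matching an oracle multi-fidelity estimator does not require learning its coefficients. Under the assumptions above, $\lceil(n+2)/3\rceil$ high-fidelity runs at well-chosen sampled inputs suffice asymptotically. For Gaussian ensembles, no procedure that uses fewer runs can do the same.

Our results take $q$ and the exploitation allocation as given, whereas AETC-OPT also learns them. It remains open whether they can be learned with so few runs, and whether the threshold can be reached by a selection rule whose running time is polynomial in $n$ and $N$.

## Appendix A. Proofs of Lemma 3.1 and Theorem 4.1

Whenever $X$ is Gaussian, we whiten it and take $\Sigma=I_n$.

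### A.1 Proof of Lemma 3.1

The error is $\sum_iw_i\varepsilon_i+b^\top(\mathbf Xw-\mu)$. Given $\mathbf X$ and $w$, the $\varepsilon_i$ are independent and centered, with variance $\sigma^2$. This proves (3.1).

For an invariant rule and Gaussian $X$, the vector $\mathbf Xw-\bar X$ depends on $\mathbf X$ only through the centered pool. It is therefore independent of $\bar X$. Its law is rotation invariant, so

$$
\mathbb E\bigl[(b^\top(\mathbf Xw-\mu))^2\bigr]=\frac{|b|^2}{n}\mathbb E|\mathbf Xw-\bar X|^2+\frac{|b|^2}{N}.
$$

This proves (3.2). ∎

### A.2 Proof of Theorem 4.1

**Upper bound.** Let $\mathcal K$ be the set of finite pairs $(\mathbb EU,\mathbb EV)$ attained by invariant rules. It is convex, because rules may be randomized. By (3.2), $R\le1+r$, where $r=\inf_{(u,v)\in\mathcal K}\max\{u,v\}$.

Put $\psi(\lambda)=\inf_{\mathcal K}\{\lambda u+(1-\lambda)v\}$. Separating $\mathcal K$ from the open quadrant $\{u<r,\ v<r\}$ gives $\lambda_0\in[0,1]$ with $\psi(\lambda_0)\ge r$. Since $\psi$ is concave and nonnegative, $\sup_{(0,1)}\psi\ge\psi(\lambda_0)$. For $0<\lambda<1$, pointwise minimization is an invariant rule with finite $\mathbb EU$ and $\mathbb EV$, so $\psi(\lambda)=\phi(\lambda)$. Hence $R\le1+\sup\phi$. The bound for BAL follows directly from (3.2).

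**A posterior variance bound.** Let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$. Take priors $a\sim\mathcal N(0,h^2)$ and $b\sim\mathcal N(0,\tau^2I_n)$, independent of each other and of the pool.

The selection rule contributes a factor to the likelihood that does not involve the parameters. Hence, if $I$ is the set of queried indices, the posterior of $(a,b)$ is the Gaussian posterior for the fixed design $I$. For any $m$ determined by $\mathbf X$, the posterior variance of $a+b^\top m$ equals the error of the best linear predictor:

$$
\min_{\operatorname{supp}w\subseteq I}\Bigl\{\sigma^2|w|^2+h^2\Bigl(1-\sum_iw_i\Bigr)^2+\tau^2|\mathbf Xw-m|^2\Bigr\}.
$$

Minimizing over all $I$ of size $q$ gives a lower bound that does not depend on the procedure. As $h\to\infty$, this bound increases to

$$
J(m)=\min_{w\in\mathcal W}\{\sigma^2|w|^2+\tau^2|\mathbf Xw-m|^2\}. \tag{A.1}
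$$

**Lower bound.** Fix $\lambda\in(0,1)$. Take $\sigma^2=\lambda q$ and $\tau^2=(1-\lambda)N/n$, so that the prior mean of $\mathcal L$ is $1$. Then $R$ is at least the Bayes risk.

Give $\mu$ an independent prior $\mathcal N(0,s^2I_n)$. The likelihood factorizes, so under the posterior $\mu$ is independent of $(a,b)$. It has mean $m=N\bar X/(N+s^{-2})$ and covariance $(N+s^{-2})^{-1}I_n$. Therefore

$$
\operatorname{Var}(a+b^\top\mu\mid\text{data})=\operatorname{Var}(a+b^\top m\mid\text{data})+\frac{\mathbb E[|b|^2\mid\text{data}]}{N+s^{-2}}.
$$

Taking expectations and letting $h\to\infty$ gives $R\ge\mathbb EJ(m)+n\tau^2/(N+s^{-2})$.

Now let $s\to\infty$. Then $m-\bar X\to0$ in $L^2$, the function $\sqrt J$ is $\tau$-Lipschitz, and the law of $J(\bar X)$ does not depend on $s$. Thus

$$
R\ge\mathbb EJ(\bar X)+(1-\lambda)=\lambda+\phi(\lambda)+(1-\lambda).
$$

Finally, $\phi(1/2)=\frac12\mathbb E\mathcal D$, and $\phi(\lambda)\le\mathbb E\mathcal D$ for every $\lambda$. ∎

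## Appendix B. Proof of Theorem 4.3

By Theorem 4.1, it suffices to estimate $\mathbb E\mathcal D$. We may assume that $\mathbf X$ has independent standard Gaussian entries. Constants in this appendix are absolute, and $k=n+1-q$. If $3q\le n+1$, then $k\ge2q$, $k\ge2n/3$ and $\delta=\kappa^{1-2q/k}$.

We use two elementary bounds. A ball of radius $\sqrt x$ in $\mathbb R^d$ has volume at most $(2\pi ex/d)^{d/2}$. Also, $\mathbb P(\chi_n^2>nr)\le2e^{-r/4}$ for all $r>0$.

### B.1 Lower bound

Fix a support $I$ of size $q$. Let the columns of $H$ form an orthonormal basis of the vectors supported on $I$ with zero sum. Writing $w=\mathbf 1_I/q+Hu/\sqrt q$, we have

$$
U(w)=|u|^2,\qquad V(w)=\frac\kappa n\bigl|\sqrt{1-1/\kappa}\,g+Gu\bigr|^2 .
$$

Here $g\in\mathbb R^n$ and $G=\mathbf XH\in\mathbb R^{n\times(q-1)}$ are independent and standard Gaussian. Minimizing over $u$ gives, for $\alpha_1,\alpha_2>0$,

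$$
\min_{w\in\mathcal W,\ \operatorname{supp}w\subseteq I}\{\alpha_1U+\alpha_2V\}=\Bigl(1-\frac1\kappa\Bigr)g^\top\Bigl(\frac{GG^\top}{\alpha_1}+\frac{n}{\alpha_2\kappa}I_n\Bigr)^{-1}g. \tag{B.1}
$$

This identity holds for every $q<N$. As $\kappa\to\infty$, its expectation increases to $\alpha_1\mathbb E\operatorname{tr}(GG^\top)^{-1}$. That limit equals $\alpha_1n/(q-n-2)$ if $q\ge n+3$ and is infinite otherwise, which proves Remark 4.2.

Now let $q\le n$, $\kappa\ge2$ and $\alpha_1=\alpha_2=1$. There are at most $(e\kappa)^q$ supports.

Suppose that $3q\le n+1$. Projecting onto the orthogonal complement of the range of $G$ bounds (B.1) below by $\kappa\chi_k^2/(2n)$. Hence

$$
\mathbb P(\mathcal D\le t)\le(e\kappa)^q\Bigl(\frac{2ent}{k\kappa}\Bigr)^{k/2}\le\Bigl(\frac{3e^2t}{\delta}\Bigr)^{k/2}.
$$

Suppose instead that $3q>n+1$, and put $\Omega=GG^\top+(n/\kappa)I_n$. By Hadamard's inequality and the independence of the columns of $G$,

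$$
\mathbb E\det\Omega=(n/\kappa)^k\,\mathbb E\det\bigl(G^\top G+(n/\kappa)I_{q-1}\bigr)\le(n/\kappa)^k(2n)^{q-1}.
$$

Bounding the Gaussian measure of $\{g:g^\top\Omega^{-1}g\le2t\}$ by $(2\pi)^{-n/2}$ times its volume gives

$$
\mathbb P(\mathcal D\le t)\le(e\kappa)^q(4et)^{n/2}\kappa^{-k/2}\le\Bigl(\frac{4e^3t}{\delta}\Bigr)^{n/2}.
$$

In both cases $\mathbb P(\mathcal D>c\delta)\ge1/2$ for a small absolute constant $c$, which proves the lower bound.

### B.2 A second moment estimate

For $q\le n$, put $A=(q/n)\log\kappa$. Note that $\kappa\ge e^A$.

**Lemma B.1.** *There are absolute constants $C_0\ge1$ and $A_0$ such that, if $q\le n$, $A\ge A_0$, $0<\theta\le\frac12$, $0<\eta\le1$ and $r>0$, then*

$$
\mathbb P(\mathcal D>\theta^2+\kappa\eta r)\le4e^{-r/4}+C_0^n\kappa^{-q}\theta^{-(q-1)}\eta^{-k/2}+\beta,\qquad\beta=2\Bigl(\frac{\log\kappa}{\kappa}\Bigr)^{9/10}.
$$

*Proof.* We take $A_0$ large enough that $\kappa\ge8$.

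**Step 1: A change of measure.** Choose a $q$-subset $I$ uniformly at random, and let $\xi_i$, $i\in I$, be independent and uniform on $[-\theta/2,\theta/2]$, with average $\bar\xi$. Set

$$
w_i=(1+\xi_i-\bar\xi)/q\quad(i\in I),\qquad w_i=0\quad(i\notin I). \tag{B.2}
$$

Then $w\in\mathcal W$, $U(w)\le\theta^2$, and $|qw_i-1|\le\theta$ on $I$. The vector $v=\sqrt q\,(w-\mathbf 1/N)$ satisfies $\frac12\le|v|^2\le\frac54$ and $V(w)=(\kappa/n)|\mathbf Xv|^2$. Define

$$
\Lambda_v=(1+|v|^2/\eta)^{n/2}\exp\bigl(-|\mathbf Xv|^2/(2\eta)\bigr),\qquad Z=\mathbb E_v\Lambda_v .
$$

Under the probability measure $\Lambda_v\,d\mathbb P$, the coordinates of $\mathbf Xv$ are independent centered Gaussians of variance at most $\eta$. So the event $F=\{\mathcal D>\theta^2+\kappa\eta r\}$ satisfies $\mathbb E[Z\mathbf 1_F]\le2e^{-r/4}$. By Cauchy–Schwarz,

$$
\mathbb P(F)-\mathbb E[Z\mathbf 1_F]\le\sqrt{\mathbb P(F)\operatorname{Var}Z}\le\tfrac12\mathbb P(F)+\tfrac12\operatorname{Var}Z .
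$$

Thus $\mathbb P(F)\le4e^{-r/4}+\operatorname{Var}Z$.

Let $(I',w',v')$ be an independent copy of $(I,w,v)$, and put $S=\langle v,v'\rangle$. A Gaussian integral gives

$$
\operatorname{Var}Z=\mathbb E(1-\rho^2)^{-n/2}-1,\qquad\rho^2=\frac{S^2}{(\eta+|v|^2)(\eta+|v'|^2)}\le4S^2 .
$$

The vectors $v$ and $v'$ have the same component along the unit vector proportional to $\mathbf 1_{I\cup I'}$. This component is at least $(1-2/\kappa)/\sqrt2\ge\frac12$. The line through $v$ and $v'$ is therefore at distance at least $\frac12$ from the origin. Computing the area of the parallelogram they span gives $|v|^2|v'|^2-S^2\ge|v-v'|^2/4$. Consequently,

$$
1-\rho^2\ge(\eta+|v-v'|^2)/24. \tag{B.3}
$$

**Step 2: Nearly equal supports.** Let $E$ be the event that $I\setminus I'$ has at most $q/A$ elements. A fixed set of size $j$ lies in $I'$ with probability at most $\kappa^{-j}$. Hence

$$
\mathbb P(E)\le2^q\kappa^{-q+q/A}=2^qe^n\kappa^{-q}.
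$$

Condition on $I$, $I'$ and $w'$. The vector $(\xi_i-\bar\xi)_{i\in I}$ has density at most $\sqrt q\,\theta^{-(q-1)}$ on a space of dimension $q-1$. The event $|v-v'|^2\le x$ confines it to a ball of radius $\sqrt{qx}$. This event therefore has conditional probability at most $C^q(x/\theta^2)^{(q-1)/2}$, a bound that is trivially true for $q=1$.

Using (B.3) and summing over $x=2^j\eta$, $j\ge0$, we bound the conditional mean of $(1-\rho^2)^{-n/2}$ by

$$
C^n\theta^{-(q-1)}\sum_{j\ge0}(2^j\eta)^{-k/2}.
$$

Since $k\ge1$, the contribution of $E$ to $\operatorname{Var}Z$ is at most $C_0^n\kappa^{-q}\theta^{-(q-1)}\eta^{-k/2}$. The constant $C_0$ does not depend on $A_0$.

**Step 3: Other supports.** Outside $E$ we have $|v-v'|^2\ge1/(2A)$, so $1-\rho^2\ge1/(48A)$. Convexity of $-\log(1-x)$ gives

$$
(1-\rho^2)^{-n/2}\le e^T,\qquad T=4n\log(48A)\,S^2 .
$$

It remains to show that $\mathbb E(e^T-1)\le\beta$.

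The matrix $\mathbb E[vv^\top]$ is invariant under permutations and annihilates $\mathbf 1$. Hence $\mathbb ES^2=(\mathbb E|v|^2)^2/(N-1)\le4/N$. Since $n/N=\log\kappa/(A\kappa)$, we get $\mathbb ET\le\kappa^{-1}\log\kappa$ once $A_0$ is large.

Next write $S=\sum_iqw_i'w_i-1/\kappa$. Condition on $w'$ and on the multiset of entries of $w$, so that $w$ is a uniformly permuted fixed vector. The coordinates of such a vector are negatively associated [9]. In particular, the moment generating function of a nonnegative linear combination of them is at most that of the corresponding independent sum.

The summands lie in $[0,h]$ with $h=9/(4q)$. Their means add up to $1/\kappa$, so their variances add up to at most $h/\kappa$. Bennett's inequality gives

$$
\mathbb P(|S|>y)\le2\exp\Bigl(-\frac{\Phi(\kappa y)}{h\kappa}\Bigr),\qquad\Phi(x)=(1+x)\log(1+x)-x .
$$

Now $|S|\le2$, the ratio $\Phi(x)/x^2$ is decreasing, and $\Phi(2\kappa)\ge\kappa\log\kappa$. Hence $\mathbb P(|S|>y)\le2e^{-nAy^2/9}$ for all $y>0$. For large $A_0$ this gives $\mathbb P(T>x)\le2e^{-30x}$, and so $\mathbb Ee^{10T}\le2$.

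Finally, $e^T-1\le\min\{T,1\}e^T$, and Hölder's inequality yields

$$
\mathbb E(e^T-1)\le(\mathbb ET)^{9/10}(\mathbb Ee^{10T})^{1/10}\le\beta .\qquad∎
$$

### B.3 Upper bound

Let $q\le n$ and $N\ge q$, and put $\delta_+=\max\{\delta,1\}$. Equal weights on a fixed support give $\mathcal D\le\kappa\chi_n^2/n$. Moreover, $\kappa\le e^{3A}\delta$ in both regimes. Thus

$$
\mathbb E\mathcal D\le e^{3A_0}\delta\qquad\text{if }A\le A_0. \tag{B.4}
$$

**Step 1: A bound with probability one half.** We claim that $\mathbb P(\mathcal D>C\delta_+)\le\frac12$. For $A\le A_0$, this follows from (B.4) and Markov's inequality.

Otherwise, put $C_1=(16C_0)^3$. We may assume that $A_0$ was chosen so large that $C_1e^{-A_0}\le1$ and $\beta\le\frac18$. Apply Lemma B.1 with $\theta=\frac12$, $r=20$ and $\eta=C_1\delta_+/\kappa\le C_1e^{-A}\le1$.

If $3q\le n+1$, then $\kappa^{-q}\eta^{-k/2}=C_1^{-k/2}$. If $3q>n+1$, then $\kappa^{-q}\eta^{-k/2}=\kappa^{k/2-q}C_1^{-k/2}\le C_1^{-q}$, because $\kappa\ge C_1$. Both quantities are at most $C_1^{-n/3}$. The middle term in the lemma is therefore at most $8^{-n}$, and the claim follows.

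**Step 2: All moments.** For an integer $1\le\ell\le\kappa$, take $\ell$ disjoint subpools of size $N'=\lfloor N/\ell\rfloor\ge\max\{q,N/(2\ell)\}$. Let $\mathcal D_j$ be the optimal value for subpool $j$, defined using its own size and its own mean $\bar X^{(j)}$. Then

$$
\mathcal D\le4\ell\,\mathcal D_j+\frac{2N}{n}|\bar X^{(j)}-\bar X|^2\qquad\text{for every }j .
$$

The $\mathcal D_j$ are independent, and $\delta_+$ does not increase when the pool shrinks. By Step 1, $\min_j\mathcal D_j\le C\delta_+$ with probability at least $1-2^{-\ell}$.

The minimizing index depends only on the centered subpools, so it is independent of the subpool means and of $\bar X$. For that index, the last term above is stochastically at most $4\ell\chi_n^2/n$. Therefore

$$
\mathbb P(\mathcal D>C\ell^2\delta_+)\le3e^{-\ell/4}.
$$

For $\ell>\kappa$, the same inequality follows from $\mathcal D\le\kappa\chi_n^2/n$. Hence

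$$
(\mathbb E\mathcal D^{10})^{1/10}\le C\delta_+ . \tag{B.5}
$$

This proves the upper bound when $3q\le n+1$.

**Step 3: Above the threshold.** Let $3q>n+1$ and $n\ge4$. By (B.4), we may assume that $A\ge A_0$. For $0<t\le\frac12$, define $s$ by $t=2s^{3/2}\delta$.

If $s\ge C_0^2$, apply Lemma B.1 with $\theta^2=s\delta$, $\eta=s\delta/\kappa$ and $r=\sqrt s$. The middle term equals $(C_0^2/s)^{n/2}\le C_0^4s^{-2}$. We obtain

$$
\mathbb P(\mathcal D>t)\le C(\delta/t)^{4/3}+\beta\qquad(0<t\le\tfrac12),
$$

and this is trivial for $s<C_0^2$ after increasing $C$.

Integrate the smaller of this bound and $1$ over $(0,\frac12)$. On the event $\mathcal D>\frac12$, use Hölder's inequality and (B.5). This gives

$$
\mathbb E\mathcal D\le C\delta+\beta+C(\delta^{4/3}+\beta)^{9/10}\le C(\delta+\kappa^{-4/5}).
$$

If $q\le3n/5$ and $3q>n+1$, then $n\ge4$ and $\delta\ge\kappa^{-4/5}$. The theorem follows. ∎

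## Appendix C. Proofs in Sections 4.3 and 4.4

Here $n$ and $q$ are fixed, and $k=\max\{n+1-q,1\}$. For fixed $\theta\in(0,\frac12]$, let $\pi$ be the law on $\mathbb R^q$ of the nonzero weights in (B.2). Write $X_I$ for the tuple indexed by $I$, in increasing order.

### C.1 A variance bound

**Lemma C.1.** *Let $X_1,\dots,X_{N'}$ be i.i.d. with density at most $K$. Let $m\in\mathbb R^n$ and $0<\epsilon\le1$. Suppose that $0\le\Lambda_w(x_1,\dots,x_q)\le K\epsilon^{-n}$, and that $\Lambda_w$ vanishes unless*

$$
\max_i|x_i-m|\le K\quad\text{and}\quad\Bigl|\sum_iw_ix_i-m\Bigr|\le K\epsilon. \tag{C.1}
$$

*Then $Z=\binom{N'}{q}^{-1}\sum_{I}\int\Lambda_w(X_I)\,\pi(dw)$, where the sum is over $q$-subsets, satisfies*

$$
\operatorname{Var}Z\le C\bigl(1/N'+(N')^{-q}\epsilon^{-k}\bigr),
$$

*with $C$ depending only on $n,q,\theta,K$.*

*Proof.* Put $h=\int\Lambda_w\,\pi(dw)$. Since $w_i\ge1/(2q)$, integrating $h$ over any one argument gives at most $C$. Hence $\mathbb E[h(X_I)h(X_{I'})]\le C^2$ whenever $I\ne I'$. Disjoint pairs are independent, and the fraction of pairs that intersect is at most $q^2/N'$. It remains to show that $\mathbb Eh^2\le C\epsilon^{-k}$.

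Both $w$ and $w'$ lie on the hyperplane of vectors with sum one. They therefore span a parallelogram of area at least $|w-w'|/\sqrt q$. It follows that the set of $y\in[-K,K]^q$ with $|\langle w,y\rangle|\le K\epsilon$ and $|\langle w',y\rangle|\le K\epsilon$ has volume at most $C\epsilon^2/(\epsilon+|w-w'|)$. Applying this to each of the $n$ coordinates gives

$$
\mathbb E[\Lambda_w\Lambda_{w'}]\le C(\epsilon+|w-w'|)^{-n}.
$$

The law $\pi$ has a bounded, compactly supported density in dimension $q-1$, and is a point mass when $q=1$. Integrating over $w$ and $w'$ gives at most $C\epsilon^{-k}$. ∎

In both applications we use $\ell=\lceil\log^2B\rceil$ subpools, with $N'$ of order $N/\ell$ and $\epsilon$ of order $B^{-1/2}$. Then (4.1) gives $\operatorname{Var}Z\to0$. Also, $2^{-\ell}$ decays faster than every power of $B$.

### C.2 Proof of Theorem 4.5

Put $\mathcal D(m)=\min_{w\in\mathcal W}\{U(w)+B|\mathbf Xw-m|^2\}$. Let $2r$ be the radius of the ball in the hypothesis. Fix $\theta$ and a deterministic $m$ with $|m-\mu|\le r$.

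The law of $X$ is a mixture with one component uniform on the ball of radius $r$ about $m$. The weight of that component can be taken to be a positive constant independent of $m$. Set aside $q$ pool points. Except with probability $e^{-cN}$, the remaining points include at least $cN$ draws from the uniform component. Given the mixture labels, these draws are i.i.d. Divide them into $\ell$ equal subpools.

Apply Lemma C.1 with $\epsilon=\theta B^{-1/2}$ and $\Lambda_w=\epsilon^{-n}\mathbf 1\{|\sum_iw_ix_i-m|\le\epsilon\}$, restricted to that ball. If $|x_i-m|\le r/(4q)$ for all $i<q$, then for large $B$ the admissible values of $x_q$ contain a ball of radius $\epsilon$. Thus $\mathbb EZ\ge c>0$.

By Chebyshev's inequality, each subpool has $Z>0$ with probability at least $\frac12$ for large $B$. If this happens for some subpool, then $\mathcal D(m)\le2\theta^2$. Otherwise, bound $\mathcal D(m)$ using equal weights on the points set aside, which are independent of this event. We obtain

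$$
\sup_{|m-\mu|\le r}\mathbb E\mathcal D(m)\le2\theta^2+CB(2^{-\ell}+e^{-cN}).
$$

Since $\theta$ is arbitrary, the supremum tends to zero.

On the event $|\widehat\mu-\mu|>r$, use $\mathcal D(\widehat\mu)\le2\mathcal D(\mu)+2B|\widehat\mu-\mu|^2$. This event has vanishing probability. Independence and uniform integrability therefore give $\mathbb E\mathcal D(\widehat\mu)\to0$.

For the weights chosen by BAL, it follows that $\mathbb EU=o(1)$ and

$$
\mathbb E\bigl[(b^\top(\mathbf Xw-\widehat\mu))^2\bigr]\le\frac{|b|^2\,\mathbb E\mathcal D(\widehat\mu)}{B}=o(1)\,\frac{b^\top\Gamma b}{B},
$$

uniformly in $b$. The theorem follows from (3.1), Assumption 4.4 and the triangle inequality in $L^2$. ∎

### C.3 Proof of Theorem 4.6

The posterior variance bound in Appendix A.2 did not use Gaussianity of $X$. Apply it with $m=\mu$, $\sigma=1$ and $\tau^2=N$. The prior mean of $\mathcal L$ is $1/q+\operatorname{tr}\Sigma$. By (A.1),

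$$
\sup_{a,b}\frac{\mathrm{MSE}}{\mathcal L}\ge\frac{N\,\mathbb E\min_{w\in\mathcal W}|\mathbf Xw-\mu|^2}{1/q+\operatorname{tr}\Sigma}.
$$

Suppose that $|\mathbf Xw-\mu|\le t$. Some weight satisfies $w_i\ge1/q$, so $X_i-\mu$ is within $qt$ of the span of $q-1$ other vectors $X_j-\mu$.

By the density bound, the orthogonal projections of $X$ onto $k$-dimensional subspaces have uniformly bounded densities. Conditioning on the other vectors and taking a union bound gives

$$
\mathbb P\Bigl(\min_{w\in\mathcal W}|\mathbf Xw-\mu|\le t\Bigr)\le CN^qt^k .
$$

This is at most $\frac12$ for $t=cN^{-q/k}$. The ratio is therefore at least a constant times $N^{1-2q/k}$. ∎

### C.4 Proof of Theorem 4.7

Whiten so that $\Sigma=I_n$. The rule below is translation equivariant, so in its analysis we may take $\mu=0$. Write $\Gamma_B=\operatorname{Cov}\widehat\mu$.

**Step 1: The rule.** Fix $\theta\in(0,\frac18)$ and put $\epsilon^2=\theta/B$. For $w$ in the support of $\pi$, let $P_w=ww^\top/|w|^2$ and

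$$
C_w=(1-4\theta)\frac{q}{q-1}(I_q-P_w)+\epsilon^2P_w .
$$

Let $\nu_w$ be the law of $(x_i)_{i\le q}=(\widehat\mu+y_i)_{i\le q}$ given $\widehat\mu$, where $y\sim\mathcal N(0,C_w\otimes I_n)$ is independent of $\widehat\mu$. Choose $K$, independent of $B$ and $w$, so that the set (C.1) with $m=\widehat\mu$ has $\nu_w$-probability at least $1-\theta$.

On that set, let $\Lambda_w$ be the density of $\nu_w$ relative to $\mathcal N(\widehat\mu,I_n)^{\otimes q}$. Put $\Lambda_w=0$ elsewhere. Lemma C.1 applies, with a larger constant in place of $K$.

Set aside $q$ pool points and divide the rest into $\ell$ equal subpools. Examine the subpools in turn, accepting each with probability $\min\{1,Z\}$. In the first accepted subpool, draw $(I,w)$ with density $\Lambda_w(X_I)/Z$ relative to the product of the uniform law on $q$-subsets and $\pi$. If no subpool is accepted, use equal weights on the points set aside.

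**Step 2: Domination.** Condition on $\widehat\mu$, and suppose that $|\widehat\mu|\le B^{-1/4}$. On the set (C.1), the densities of $\mathcal N(0,I_n)^{\otimes q}$ and $\mathcal N(\widehat\mu,I_n)^{\otimes q}$ agree up to a uniform factor $1+o(1)$. Thus $\mathbb EZ\ge1-\theta-o(1)$. Since $\operatorname{Var}Z\to0$, the acceptance probability $p$ is at least $1-2\theta$ for large $B$.

Because $\min\{1,Z\}/Z\le1$, every function $F\ge0$ satisfies

$$
\mathbb E\bigl[F(w,X_I)\mathbf 1\{\text{some subpool is accepted}\}\mid\widehat\mu\bigr]\le\frac{1+o(1)}{p}\iint F\,d\nu_w\,\pi(dw). \tag{C.2}
$$

Two events remain. If $|\widehat\mu|\le B^{-1/4}$ and no subpool is accepted, the contribution to the MSE is at most $2^{-\ell}\operatorname{Var}Y$. The event $|\widehat\mu|>B^{-1/4}$ is independent of the pool and has probability at most $Ce^{-c\sqrt B}$. On it, the squared error is at most $\sum_{i\le N}(Y_i-\mu_0)^2$, because the weights are nonnegative. Since $\operatorname{Var}Y=\sigma^2+|b|^2$, both contributions are $o(\sigma^2+|b|^2/B)$, uniformly in $Y$.

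**Step 3: The Gaussian calculation.** Let $f(X)=\mathbb E[\varepsilon\mid X]$ and $g(X)=\operatorname{Var}(\varepsilon\mid X)$. With norms taken under $\mathcal N(0,I_n)$, we have $\sigma^2=\|f\|^2+\mathbb Eg(X)$, and $f$ is orthogonal to affine functions. Given the selected points and weights, the MSE is

$$
F=\Bigl(\sum_iw_if(x_i)+z\Bigr)^2+\sum_iw_i^2g(x_i),\qquad z=b^\top\sum_iw_ix_i .
$$

By (C.2), it suffices to bound $\mathbb EF$ uniformly in $w$ when $x_i=\widehat\mu+y_i$ and $\widehat\mu$ is integrated out. Then $(x_i)$ is centered Gaussian, with covariance blocks $(C_w)_{ij}I_n+\Gamma_B$. Below, $\omega$ denotes quantities that tend to zero, uniformly in $w$ and $Y$, when $B\to\infty$ and then $\theta\to0$.

Since $(P_w)_{ii}\ge(1-3\theta)/q$, we have $(C_w)_{ii}\le1-\theta+\epsilon^2$. For large $B$, each diagonal block therefore lies between $(1-\omega)I_n$ and $I_n$. The density of $x_i$ is then at most $1+\omega$ times the standard Gaussian density. Hence

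$$
\mathbb Ef(x_i)^2\le(1+\omega)\|f\|^2,\qquad\sum_iw_i^2\,\mathbb Eg(x_i)\le\frac{1+\omega}{q}\,\mathbb Eg(X).
$$

We claim that

$$
\mathbb E\Bigl(\sum_iw_if(x_i)\Bigr)^2\le\frac{1+\omega}{q-1}\|f\|^2. \tag{C.3}
$$

For $q=2$, this follows from convexity. For $q\ge3$ and $i\ne j$, the covariance of $(x_i,x_j)$ is within $\omega$ of that of a standard Gaussian pair with correlation $\varrho=-1/(q-1)$. The limiting covariance has spectrum in $[\frac12,\frac32]$.

For covariances $K_1,K_2$ with spectra in $(0,2)$, the centered Gaussian densities relative to the standard Gaussian law have $L^2$ inner product $\det(I-(K_1-I)(K_2-I))^{-1/2}$. They therefore depend continuously on the covariance in $L^2$.

Let $f_d$ be the Hermite component of $f$ of degree $d$, so that $f_0=f_1=0$. Cauchy–Schwarz and Mehler's formula give

$$
\mathbb E[f(x_i)f(x_j)]\le\sum_{d\ge2}\varrho^d\|f_d\|^2+\omega\|f\|^2\le\Bigl(\frac1{(q-1)^2}+\omega\Bigr)\|f\|^2 .
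$$

Since $\frac1q+\frac{q-1}{q}\cdot\frac1{(q-1)^2}=\frac1{q-1}$, this proves (C.3).

Finally, $C_ww=\epsilon^2w$. Hence

$$
\mathbb Ez^2=b^\top\Gamma_Bb+\epsilon^2|w|^2|b|^2\le(1+\omega)\frac{b^\top\Gamma b}{B},\qquad\operatorname{Cov}(x_i,z)=\Gamma_Bb+\epsilon^2w_ib .
$$

By joint Gaussianity, $\mathbb E[z\mid x_i]$ has $L^2$ norm $O(|b|/B)$. Therefore

$$
|\mathbb E[f(x_i)z]|\le C\sigma|b|/B\le CB^{-1/2}(\sigma^2+|b|^2/B).
$$

Together these bounds give $\mathbb EF\le(1+\omega)\bigl(\sigma^2/(q-1)+b^\top\Gamma b/B\bigr)$. Letting $\theta$ tend to zero sufficiently slowly with $B$ completes the proof. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Corollary 5.1

If $3q\le n+1$, then $q\le3n/5$, and Theorem 4.3 applies.

If $3q\ge n+2$, take the largest integer $B$ with $B+\lceil B^\alpha\rceil\le N$. Apply Theorem 4.5 with $\widehat\mu$ the mean of $B$ samples. The estimator is translation equivariant, so its guarantee is uniform in $\mu$. Since $B/N\to1$, we get $\limsup R\le1$. Theorem 4.1 gives $R\ge1$. ∎

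### D.2 Proof of Corollary 5.2

The oracle variance is of order $\sigma^2+\epsilon\,b^\top\Sigma b$, uniformly over ensembles. For the upper bound, spend half of the budget on joint samples and half on samples of $X$, and use (2.2) with real sample sizes.

For the lower bound, a feasible allocation has at most $B_0$ samples containing $Y$ and at most $C/\epsilon$ samples in total. Adding samples, or adding low-fidelity models to a sample, can only increase the MLBLUE information matrix. Thus (2.2) with $q=B_0$ and $N=C/\epsilon$ is a lower bound.

Let $q_*=\lceil(n+1)/3\rceil$. If $B_0>q_*$, the budget pays for $q_*$ high-fidelity runs and a pool of size of order $1/\epsilon$. Corollary 5.1 then gives a bounded ratio.

If $B_0<q_*$, every algorithm is a $(q_*-1,\lceil C/\epsilon\rceil)$-procedure, and $3(q_*-1)\le n$. When $q_*\ge2$, Corollary 5.1 gives divergence. When $q_*=1$, no high-fidelity run is possible, and the unknown intercept makes the ratio infinite. ∎
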